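# The Exact Learning Capacity of Floating Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Floating Gossip, mobile nodes train a shared model through opportunistic exchanges inside a region that they keep entering and leaving. Its analysis has assumed that merging two models is as good as training on the union of their data. We drop this assumption and determine how many observations a model is really worth.

For the estimation of a mean by $N$ well-mixed nodes with $\rho<1$ departures per contact, the answer is a fraction $(1-\rho)^2/(1+\rho)$ of all observations. Merging by union would give $(1-\rho)^2$. One model and one short counter per node attain our value, and no protocol with $o(N)$ states per node exceeds it. Neither does weighted averaging with a bounded number of models and unlimited bookkeeping, or with $N^{o(1)}$ models and $N^{1-\varepsilon}$ bits of bookkeeping. The last exponent is sharp, since $N^{1+o(1)}$ bits suffice to match the union.

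## I. Introduction

Direct communication between devices allows a crowd to learn about its surroundings without infrastructure. Rizzo, Perez Palma, Ajmone Marsan and Mancuso [1] proposed Floating Gossip (FG) for this purpose. Nodes train local models, merge them when they meet, and lose them when they leave the region. Their central question is the *learning capacity* of the system: how much of the data can end up in a node's model?

They answer it by counting the observations that reach a node, treating a merged model as if it were trained on the union of two training sets. As they point out, this is an approximation. An observation reaches a node along many routes, and an average counts it once per route. Departures make the number of routes random, so the weights are uneven and accuracy suffers. It is not clear whether better weights, identifiers, cached models or nonlinear merging can remove this loss.

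We measure a model by its estimation error, and prove matching upper and lower bounds. Our contributions are as follows.

- We give a merging rule whose models are worth a fraction
$$\frac{(1-\rho)^2}{1+\rho}$$
of all observations (Theorem 1).
- We prove that this is optimal among all protocols, linear or not, with $o(N)$ states per node (Theorem 3).
- We prove that it is optimal for weighted averaging of a bounded number of models, even if nodes know their whole contact history (Theorem 4).
- We locate the price of merging by union. With $N^{o(1)}$ models per node, $N^{1-\varepsilon}$ bits of bookkeeping gain nothing over a single counter (Theorem 5). With $N^{1+o(1)}$ bits the capacity jumps to $(1-\rho)^2$, which no protocol exceeds (Theorem 2 and Proposition 1).

## II. Related Work

FG combines Floating Content [2] with gossip learning [3]. Practical merging rules weight models by update counts or by freshness [4], [5]. We know of no earlier optimality result for a merging rule under persistent churn and limited memory. Three lines of work come closest.

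First, Monnoyer de Galland and Hendrickx [6] bound the error of every averaging algorithm in an open system, using all the information that can reach an agent. Their agents have unlimited memory. Proposition 1 is a bound of this kind, and our main converses are strictly stronger than it.

Second, Feinerman and Korman [7] use Fisher information to justify weighted averaging when the nodes that meet hold independent information. In our regime, two informed nodes share almost all of their data. Such double counting has been studied in sensor fusion [8] and in feedforward networks [9].

Third, our rule is a ratio scheme in the style of push-sum [10]. Gerencsér and Hendrickx [11] study the random weights that message losses produce in push-sum. They analyze that algorithm, whereas we optimize over algorithms.

We also borrow several ideas. Our two capacities reflect the electrical capacity and the survival probability of a percolated tree, which Lyons [12] showed to be within a factor of two. Flow-weighted estimators on trees appear in [13]. We use the van Trees argument [14], resampling as in particle filters, symmetrization by a random split, and a truncation in the spirit of frequent-item summaries [15].

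## III. System Model

### A. The scheme

The region contains $N$ nodes, with $N$ even, in positions $1,\dots,N$. All start in a default state. Each slot $t=1,\dots,T$ has three steps.

1. *Merging.* A uniformly random perfect matching $\pi_t$ pairs the nodes. Each node computes a new state from its own state, its partner's state, and fresh random coins of both.
2. *Training.* The node in position $j$ receives $x_{t,j}=\theta+z_{t,j}$, with $z_{t,j}$ standard normal, and updates its state, possibly at random.
3. *Churn.* The *stay bit* $e_{t,j}$ equals $1$ with probability $p$. If it is $0$, the node is replaced by a newcomer in the default state.

Matchings, bits, noises and coins are independent. A *protocol* is a choice of update rules, which may depend on $N,T,p,t$ but not on positions. After slot $T$, a uniformly random node $J$ either abstains or outputs an estimate $\hat\theta$, as a function of its state. Abstention is needed because some nodes have only just arrived.

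### B. Some definitions

Let $n=NT$, let $R$ be the event that $J$ outputs, and let $V=E[1_R(\hat\theta-\theta)^2]$.

**Definition 1.** *The efficiency of a protocol is $\mathcal E=P(R)^2/(nV)$, or $0$ if $P(R)=0$. The learning capacity of a class of protocols is the supremum of $\liminf_{N\to\infty}\mathcal E$ over sequences of protocols in the class.*

The conditional error $V/P(R)$ is that of a sample mean of $P(R)/V$ observations. So $n\mathcal E$ is the availability of a model times the number of observations it is worth. It is the statistical counterpart of the node stored information of [1].

**Definition 2.** *An $L$-bit protocol is any protocol with at most $2^L$ states.*

**Definition 3.** *In a $(k,L)$-averaging protocol, a state consists of $k$ real models, which are zero by default, and a record of $L$ bits. Records evolve by arbitrary rules that do not read the models or the observed values. Each new model is a combination of the available models and, in training, the new observation. Its coefficients are nonnegative, sum to at most one, and are determined by the records and coins. The record decides whether to output, and the output is the first model.*

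A record may hold counters, timestamps, identifiers or descriptions of training sets. FG with weighted merging and gradient steps on the squared loss, of size at most one, has $k=1$.

**Definition 4.** *The cell $(t,j)$ is position $j$ at the end of slot $t$. Its parents are $(t-1,j)$ and $(t-1,\pi_t(j))$. A path of length $\ell$ is a sequence of $\ell+1$ cells, each a parent of the next. It is open if all of its cells have stay bit $1$.*

We index each observation $i$ by its cell, and write $t_i$ for its slot.

### C. Modeling assumptions

The parameter $\theta$ is independent of everything else, with density $f(\theta)=30\theta^2(1-\theta)^2$ on $[0,1]$. We fix $p\in(1/2,1)$, the range in which content floats, and put
$$q=1-p,\qquad \rho=\frac qp,\qquad \beta=\frac1{2p},\qquad \sigma=1-\rho,\qquad \eta=2p-1=\frac{1-\rho}{1+\rho}.$$
After an observation, a node makes $1/\rho$ further contacts on average.

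We let $N\to\infty$ with $T/\log N\to\infty$ and $T=N^{o(1)}$. Observations thus stay relevant much longer than they take to spread. Transfers and computations are instantaneous, so every loss we find is due to churn and memory.

We use the following form of Azuma's inequality [16], [17]. Let $X$ be a function of independent bits and independent uniform perfect matchings of $N$ points. Suppose that flipping bit $a$ changes $X$ by at most $c_a$, and that switching two pairs of matching $b$ changes it by at most $c'_b$. Then
$$P(|X-EX|>x)\le 2\exp\Big(-\frac{x^2}{2\sum_a c_a^2+N\sum_b c_b'^2}\Big).\tag{1}$$

Constants $C$ depend only on $p$ in Section IV and Appendix A. Elsewhere they may also depend on a fixed integer $\ell$.

## IV. Performance Analysis of Floating Gossip

The paths of length $\ell$ leaving a given cell form a binary tree unless two cells on one level are matched together. This has probability $O(4^\ell/N)$. The same holds for the paths entering a cell.

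On a binary tree of depth $\ell$ with independent stay bits, let $Z_\ell$ count the open root-to-leaf paths. Put $W_\ell=Z_\ell/(p(2p)^\ell)$, $\kappa_\ell=EW_\ell^2$ and $\sigma_\ell=P(Z_\ell>0)$.

**Lemma 1.** *For every root-to-leaf path, $E[W_\ell\mid\text{the path is open}]=\kappa_\ell$. Moreover, $W_\ell$ converges in $L^2$ to a variable $W$ with $EW=1$, $EW^2=1/\eta$ and $P(W>0)=\lim\sigma_\ell=\sigma$.*

*Proof.* Adding the contributions of the subtrees that hang off the path, the conditional mean is
$$\frac{1+p\sum_{a<\ell}(2p)^a}{p(2p)^\ell}.$$
This is the same for all paths and tends to $1/\eta$. Summing over paths shows that it equals $EW_\ell^2$. So the martingale $W_\ell$ is bounded in $L^2$. Both $P(W>0)$ and $\lim\sigma_\ell$ are positive solutions of $x=p(2x-x^2)$. ∎

### A. The path-counting rule

A node holds a counter $c$ and a model $y$, both zero by default. With $0/0=0$, the updates are
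$$\text{merging: }\Big(\frac{c+c'}{2p},\ \frac{cy+c'y'}{c+c'}\Big),\qquad \text{training: }\Big(c+1,\ \frac{cy+x}{c+1}\Big).\tag{2}$$
Then $c_j=\sum_i a_{ij}$ and $c_jy_j=\sum_i a_{ij}x_i$. Each weight vector $(a_{ij})_j$ evolves from slot to slot by
$$v_j\leftarrow\beta e_j\,(v_j+v_{\pi(j)}).\tag{3}$$
Write $\bar v=N^{-1}\sum_j v_j$ and $|v|^2=N^{-1}\sum_jv_j^2$.

**Lemma 2.** *Let $v(t)$ be the image of a fixed vector $v$ after $t\le T$ steps of (3). Then*
$$E(\bar v(t)-\bar v)^2\le C\,\frac{|v|^2+T\bar v^2}{N},\qquad E|v(t)|^2\le\beta^t|v|^2+C\Big(\bar v^2+\frac{|v|^2}N\Big).$$

*Proof.* The mean $\bar v(t)$ is a martingale. Put $m_t=E\bar v(t)^2$ and $s_t=E|v(t)|^2$. The expected average of $v_jv_{\pi(j)}$ is $(N\bar v^2-|v|^2)/(N-1)\le\bar v^2$. Hence
$$s_{t+1}\le\beta(s_t+m_t),\qquad m_{t+1}=m_t+\frac qN s_{t+1}.$$
Since $m_t$ is nondecreasing, $s_t\le\beta^ts_0+m_t/\eta$ and $m_t-m_0\le q(s_0+tm_t)/(\eta N)$. Both claims follow from $T=o(N)$. ∎

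Let $\Delta=\lceil\log N/\log(2p)\rceil$. Consider $\Delta$ slots without training. Let $U_i=\sum_ja_{ij}$ be the total weights at their start, and let $b$ be the image of the all-ones vector over these slots. Lemma 2, applied to the centered weight vectors, shows that the final weights $a'_{il}$ satisfy
$$Na'_{il}=U_ib_l+\zeta_{il},\qquad \frac1N\sum_lE\zeta_{il}^2\le C\sum_jEa_{ij}^2.\tag{4}$$

We say that a family of random variables *has limit law $U$* if the expected squared 2-Wasserstein distance between its empirical law and the law of $U$ tends to zero. Its first two empirical moments then converge in $L^1$.

**Lemma 3.** *The family $(b_l)$ has limit law $W$. If (2) is run up to a slot $T-O(\log N)$, then at that slot $(U_i)$ has limit law $pW$ and $E\sum_{i,j}a_{ij}^2=o(n)$.*

*Proof.* By Lemma 2, the weight vector $v$ of an observation of age $\ell$ satisfies $NE|v|^2\le\beta^\ell+C/N$ and $N^2E\bar v^2\le C$. Summing the first bound over observations gives the last claim.

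Fix $\ell$. A second use of Lemma 2 shows that $U_i$ differs from its value at age $\ell$ by at most $C\beta^\ell+o(1)$ in mean square. That value is $pW_\ell$ when the paths from $i$ form a tree. Likewise, $b_l$ is within $C\beta^\ell+o(1)$ in mean square of the image of the all-ones vector under the last $\ell+1$ slots. This image is $W_\ell$ on the backward tree.

Both approximating families are bounded, and one flip or switch alters a bounded number of their members. Their empirical laws therefore converge, by (1). The $o(n)$ unused or younger observations do not affect the limit. Now let $\ell\to\infty$. ∎

### B. Achievable efficiencies

**Lemma 4.** *Suppose that after slot $T-\Delta$ the counters and models are given by data-independent weights $a_{ij}\ge0$. Suppose that $E\sum a_{ij}^2=o(n)$ and that $(U_i)$ has limit law $U$ with $EU>0$. Merge by (2) without training until slot $T$, and output if $c_J\ge\varepsilon T$. Then*
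$$\liminf\mathcal E\ge P(W\cdot EU>\varepsilon)\,\frac{(EU)^2}{EU^2}.$$

*Proof.* Put $g_i=Na'_{iJ}$, and write $\langle\cdot\rangle$ for the average over $i$. Then $R=\{\langle g\rangle\ge\varepsilon\}$ and
$$nV=E\big[1_R\langle g^2\rangle/\langle g\rangle^2\big].$$
By (4), both $\langle g\rangle-b_JEU$ and $\langle g^2\rangle-b_J^2EU^2$ tend to zero in probability.

The integrand is at most $2\varepsilon^{-2}(b_J^2\langle U^2\rangle+\langle\zeta_{\cdot J}^2\rangle)$. This is uniformly integrable, because $b_J^2$ and $\langle U^2\rangle$ are independent and each is uniformly integrable. Hence $nV=P(R)\,EU^2/(EU)^2+o(1)$. Finally, $\liminf P(R)\ge P(W\cdot EU>\varepsilon)$. ∎

**Theorem 1.** *Efficiency $\sigma\eta-o(1)$ is attained by a $(1,O(\log T))$-averaging protocol. It is also attained by an $L$-bit protocol with $L=(\frac12+o(1))\log_2N$.*

*Proof.* Run (2) with training until slot $T-\Delta$. Apply Lemmas 1, 3 and 4, and let $\varepsilon\to0$ slowly.

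To shorten the record, round each nonzero counter to a power of $1+T^{-2}$ after every update. Nonzero counters lie in $[e^{-CT},e^{CT}]$, so $O(T^3)$ values suffice. Each $g_i$ changes by a factor $1+O(1/T)$, which does not affect the proof of Lemma 4.

For the second claim, also clip observations to $[-\log N,\log N]$ and round models to multiples of $n^{-1/2}T^{-2}$. Updates are convex combinations, so the output changes by $o(n^{-1/2})$ in $L^2$. There are $O(\sqrt n\,T^5\log N)$ states. ∎

The factor $\eta=1/EW^2$ is the cost of uneven weights. With enough memory, nodes can measure these weights and undo them.

**Theorem 2.** *A $(T^3,O(n\log n))$-averaging protocol attains efficiency $\sigma^2-o(1)$.*

The proof is in Appendix A.

## V. Learning Capacity of an FG System

Fix $\ell$. Call observation $i$ *early* if $t_i<T-2\ell$. Let $A$ be the event that an open path of length $\ell$ ends at $(T,J)$. It has probability $\sigma_\ell+o(1)$ and is independent of the slots before $T-\ell$. If $A$ fails, no early observation influences the output.

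### A. Arbitrary protocols

We may clip $\hat\theta$ to $[0,1]$. Put $F=1_R(\hat\theta-\theta)$ and $S=\sum_iz_i$. Integrating the derivative of $f(\theta)E_\theta F$ over $[0,1]$, as in [14], gives
$$P(R)=E[FS]+E[Ff'/f]\le E[FS]+C\sqrt V.\tag{5}$$

**Proposition 1.** *Every protocol has $\limsup\mathcal E\le\sigma^2$. An $L$-bit protocol with $4^L=o(n)$ has $\mathcal E\to0$.*

*Proof.* Given the matchings and stay bits, $F$ depends only on the observations joined to $(T,J)$ by an open path. Their expected number is at most $n(\sigma_\ell^2+o(1))$. Drop all other terms of $S$ in (5), apply Cauchy–Schwarz, and let $\ell\to\infty$.

For the second claim, $\theta$ lies within $u$ of one of $2^L$ possible outputs with probability at most $C2^Lu$. Making this bound equal to $P(R)/2$ gives $\mathcal E\le C4^L/(nP(R))$. Also, (5) and $E[1_RS^2]\le n\sqrt{3P(R)}$ give $\mathcal E\le C\sqrt{P(R)}+C/n$. The smaller of the two bounds tends to zero. ∎

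The second claim is the usual quantization limit; see [18] for a single learner.

**Theorem 3.** *Every $L$-bit protocol with $2^L=o(N)$ has $\limsup\mathcal E\le\sigma\eta$.*

The proof is in Appendix B. To beat the bound, the population would have to react to the joint fate of two nodes that have just met. It cannot do so when each of them looks like many other nodes.

### B. Averaging protocols

On $R$ we have $\hat\theta=\sum_iw_ix_i$, with data-independent weights $w_i\ge0$ of sum at most one. Set $w=0$ off $R$. Then
$$V=E\|w\|_2^2+E\theta^2\cdot E\Big[1_R\big(1-\textstyle\sum_iw_i\big)^2\Big].\tag{6}$$
So every random set $\mathcal B$ of observations satisfies
$$E\sum_{i\in\mathcal B}w_i\le\sqrt{V\,E|\mathcal B|}.\tag{7}$$

Call $i$ *regular* if it is early and its paths of length $\ell$ form a tree. For regular $i$, let $r_i=1-W_\ell(i)/\kappa_\ell$, where $W_\ell(i)$ is computed on that tree. For other $i$, let $r_i=0$. Then $|r_i|\le C$, and the following holds.

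**Centering property.** Suppose that exactly one path leads from $i$ to a cell $v$, and that it is open and has length at least $\ell$. Condition on all matchings, on the bits of $v$ and its ancestors, and on any bits before slot $t_i$. Then $r_i$ has mean zero.

Indeed, a descendant of $i$ that is also an ancestor of $v$ lies on the path. So the conditioning reveals exactly one root-to-leaf path in the tree of $i$, and Lemma 1 applies.

**Lemma 5.** *Suppose that for every fixed $\ell$,*
$$E\sum_iw_ir_i\le o(1)\big(\sqrt{nV}+P(R)\big).\tag{8}$$
*Then $\limsup\mathcal E\le\sigma\eta$.*

*Proof.* By (6), $P(R)\le E\sum_iw_i+C\sqrt V$. By (7), irregular observations contribute $o(\sqrt{nV})$. Regular ones have $w_i=0$ off $A$, so Cauchy–Schwarz gives
$$E\sum_{i\text{ regular}}w_iW_\ell(i)/\kappa_\ell\le\sqrt{nV\,P(A)/\kappa_\ell}.$$
Adding (8) yields $\limsup\mathcal E\le\sigma_\ell/\kappa_\ell$. Let $\ell\to\infty$. ∎

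Condition (8) says that a protocol cannot favor the observations whose other copies were lost. It is not automatic: within $O(\log N)$ slots, news of such a loss can reach a constant fraction of the nodes.

**Theorem 4.** *Every averaging protocol with $k\log(k+1)=o(\log N)$ has $\limsup\mathcal E\le\sigma\eta$, whatever the size of its records.*

**Theorem 5.** *Every $(k,L)$-averaging protocol with $(L+1)(kT\lceil\log N\rceil)^{80}\le N$ has $\limsup\mathcal E\le\sigma\eta$.*

The proofs are in Appendices C and D. We have not optimized the exponent $80$. Together, our results give the following.

**Corollary 1 (learning capacity).** *For fixed $\lambda>0$, the learning capacities are:*

| Class of protocols | Capacity |
|---|---|
| Arbitrary, $\lambda\log_2N$ bits, $\lambda<1/2$ | $0$ |
| Arbitrary, $\lambda\log_2N$ bits, $1/2<\lambda<1$ | $(1-\rho)^2/(1+\rho)$ |
| Averaging, fixed $k$, unlimited records | $(1-\rho)^2/(1+\rho)$ |
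| Averaging, $k=N^{o(1)}$, $L=N^\lambda$, $\lambda<1$ | $(1-\rho)^2/(1+\rho)$ |
| Averaging, $k=N^{o(1)}$, $L=N^\lambda$, $\lambda>1$ | $(1-\rho)^2$ |
| Unrestricted | $(1-\rho)^2$ |

## VI. Numerical Evaluation

Consider the availability equation of [1, Theorem 1] with a single model. At its nonzero stationary point, a fraction $1-\rho$ of the nodes hold a given observation, where $\rho$ is the departure rate divided by the rate of successful exchanges. The table compares this count with our formulas. It involves no simulation.

| $\rho$ | Mean field count | Merging by union | Rule (2) |
|---|---|---|---|
| 0.10 | 0.900 | 0.810 | 0.736 |
| 0.25 | 0.750 | 0.563 | 0.450 |
| 0.50 | 0.500 | 0.250 | 0.167 |
| 0.80 | 0.200 | 0.040 | 0.022 |

The first drop is due to observations that die out before they spread. The second is the factor $1+\rho$ lost in merging, which approaches two at the floating threshold.

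## VII. Conclusions

Under churn, merging is not equivalent to taking a union. For the classes in Theorems 3–5, the best possible merging loses exactly a factor $1+\rho$, and dividing the summed counters by $2p$ is optimal. With $N^{o(1)}$ models per node, averaging recovers this factor only with a nearly linear amount of bookkeeping.

We have treated mean estimation under uniform mixing, with $p$ known. Spatial mobility and general losses remain open. So does the capacity of protocols with more than $\log_2N$ bits that use negative weights, data-dependent weights or other nonlinear operations.

## Appendix

Notation introduced within a subsection is local to it.

### A. Proof of Theorem 2

In every slot each node draws an identifier of $10\lceil\log_2n\rceil$ bits for its cell. Its record lists the cells joined to it by open paths, with their parent links. This takes $O(n\log n)$ bits. Identifiers collide with probability at most $n^{-8}$. That event is negligible, since the mean square error given the weights is at most $2$.

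Train until slot $T_1=T-2\Delta-1$, and put $T_2=T_1+\Delta$. Let $a_{ij}$ and $c_j$ be the weights and counters that (2) would produce. Let $U_i$ be the totals at $T_1$, and let $b$ refer to the slots in $(T_1,T_2]$. Node $l$ can compute $a_{il}$, $c_l$ and $b_l$ from its record.

*Storage.* Until $T_2$, each of the $k=T^3$ models of a node with $c_j>0$ is a single observation, whose identifier is recorded. At a merge, each new model is drawn independently from the $2k$ old ones, with probability proportional to the owner's counter. In training, it is replaced by the new observation with probability $1/(c+1)$.

Let $m_{ij}$ be $c_j$ times the fraction of the models of $j$ that equal observation $i$. Then $m$ follows the recursion of $a$, plus a sampling error in each slot. Given all matchings and stay bits, these errors are martingale differences and are conditionally independent across nodes. Their variances at node $j$ sum to at most $c_j^2/k$.

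Lemma 2 and the triangle inequality give $Ec_j^2\le CT^2$. Apply Lemma 2 to each error vector and add the orthogonal contributions. At $T_2$ this gives
$$E\sum_i\Big(\sum_j(m_{ij}-a_{ij})\Big)^2+E\sum_{i,j}(m_{ij}-a_{ij})^2\le CnT^2/k=o(n).$$
Put $M_i=\sum_jm_{ij}$. With Lemmas 2 and 3, it follows that
$$E\sum_i(M_i-U_i)^2=o(n),\qquad E\sum_{i,j}m_{ij}^2=o(n).\tag{9}$$

*Reweighting.* Fix a small $\varepsilon>0$ with $P(W=\varepsilon)=0$, and put $\tau=P(W\ge\varepsilon)$. Using the weights at $T_2$, define
$$\phi_{il}=\frac{1\{b_l\ge\varepsilon\}}{\max(\varepsilon,\,Na_{il}/b_l)}.$$
In slot $T_2+1$, node $j$ replaces $m_{ij}$ by $m_{ij}\phi_{i,\pi(j)}$. It forms one counter and one model with these weights, and merges by (2). The new total weight of $i$ is
$$U_i'=\sum_jm_{ij}\,\phi_{i,\pi(j)}\,\beta(e_j+e_{\pi(j)}).$$

Given the past, the factors multiplying $m_{ij}$ are bounded. Their means are $\bar\phi_i+O(1/N)$, where $\bar\phi_i=N^{-1}\sum_l\phi_{il}$, and their pairwise covariances are $O(1/N)$. So (9) gives $E\sum_i(U'_i-U_i\bar\phi_i)^2=o(n)$.

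By (4), $\phi_{il}$ is within $\varepsilon^{-3}|\zeta_{il}|$ of $1\{b_l\ge\varepsilon\}/\max(\varepsilon,U_i)$. Hence, for a uniformly random $i$, the bounded variable $\bar\phi_i-\tau/\max(\varepsilon,U_i)$ tends to zero in probability. Since $U_i^2$ is uniformly integrable, $(U_i')$ has limit law $U'=\tau\min(1,pW/\varepsilon)$. By (9), the new squared weights have expected sum $o(n)$.

Finish as in Lemma 4, rounding counters as in Theorem 1. As the output threshold tends to zero, the bound on the efficiency tends to $\sigma(EU')^2/EU'^2$. This tends to $\sigma^2$ as $\varepsilon\to0$. ∎

### B. Proof of Theorem 3

Fix $\theta$ and $\ell$. Norms are $L^2$ norms given $\theta$, and all bounds are uniform in $\theta$. Let $\mathcal F_t$ be the history through slot $t$. Put $G=F1_A$, $G_t=E[G\mid\mathcal F_t]$ and $\delta_t=\|G_t-G_{t-1}\|$, so that $\sum_t\delta_t^2\le\|F\|^2$. For early slots, $G_t$ depends only on the multiset of states, because the rules ignore positions and $J$ is uniform.

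Split the early slots into blocks of length $\ell$. The $O(\ell)$ slots outside complete blocks contribute $o(\sqrt n)\|F\|$ to $E[FS]$. For the other slots we may replace $F$ by $G$.

Number the slots of one block $1,\dots,\ell$. Define $y_{1,j}=0$ and
$$u_{t,j}=y_{t,j}+z_{t,j},\qquad y_{t+1,j}=\beta\,(e_{t,j}u_{t,j}+e_{t,j'}u_{t,j'}),\quad j'=\pi_{t+1}(j).$$
These variables serve only the analysis. Let $\chi_{t,j}=(p-e_{t,j})/q$. It has mean zero and variance $1/\rho$, and $1+\chi_{t,j}$ vanishes unless the node leaves. Put
$$S_t=\sum_jz_{t,j},\qquad Y_t=\sum_jy_{t,j},\qquad K_t=\sum_ju_{t,j}\chi_{t,j}.$$
Then
$$Y_{t+1}=Y_t+S_t-\rho K_t.\tag{10}$$

Write $X\simeq_tX'$ if $|E[G(X-X')]|\le o(\sqrt N)\,\delta_t$. Over all slots, such errors add up to $o(\sqrt n)\|F\|$.

*Step 1.* An observation whose node leaves at once has no effect on $G$. Hence
$$\sum_jz_{t,j}(1+\chi_{t,j})\simeq_t0.\tag{11}$$

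*Step 2.* We claim that
$$\sum_jy_{t,j}\,\chi_{t,j}\,\chi_{t,\pi_t(j)}\simeq_t0.\tag{12}$$
Let $\mathcal F^-$ be the history just before the churn of slot $t$, and drop the index $t$. For $j\ne l$, put $g_{jl}=E[G_t\chi_j\chi_l\mid\mathcal F^-]$. Bessel's inequality gives $E\sum_{j\ne l}g_{jl}^2\le C\delta_t^2$.

Let $n_l$ count the nodes in the same state as $l$ before churn. By symmetry, $g_{jl'}=g_{jl}$ for every such node $l'\ne j$, and there are at least $n_l/2$ of them. So $E\sum_jn_{\pi(j)}g_{j\pi(j)}^2\le C\delta_t^2$.

Since $\sum_ln_l^{-2}\le2^L$ and $Ey_j^4\le C$, we also have $E\sum_jy_j^2/n_{\pi(j)}\le C\sqrt{N2^L}$. By Cauchy–Schwarz,
$$\Big|E\sum_jy_jg_{j\pi(j)}\Big|\le C(N2^L)^{1/4}\delta_t.$$
This proves (12).

*Step 3.* Put $D_j=(1+\chi_{t+1,j})(1+\chi_{t+1,\pi_{t+1}(j)})$. We claim that
$$\sum_jy_{t+1,j}D_j\simeq_{t+1}\sum_ju_{t,j}(1+\chi_{t,j})=Y_t+S_t+K_t.\tag{13}$$
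The left side equals $\sum_j(e_{t,j}/p)u_{t,j}D_j$. If $D_j\neq0$, both children of $(t,j)$ are reset, so $GD_j$ does not depend on $e_{t,j}$. We may therefore replace $e_{t,j}/p$ by $1+\chi_{t,j}$, which also has mean one.

Let $I$ be the set of positions reset in slot $t$. The remaining difference in (13) is $q^{-1}\sum_{j\in I}u_{t,j}(D_j-1)$. All these positions are in the same state, so $g=E[G(D_j-1)\mid\mathcal F_t]$ is the same for all $j\in I$.

Given $\mathcal F_t$, the sum $\sum_{j\in I}(D_j-1)$ is centered and has variance at most $C|I|$. Thus
$$|I|g^2\le C\,E[(G_{t+1}-G_t)^2\mid\mathcal F_t].$$
Each $u_{t,j}$ involves boundedly many noises, and each noise enters boundedly many $u_{t,j}$. So, given the matchings and bits, $\sum_{j\in I}u_{t,j}$ is centered with variance at most $C|I|$. Cauchy–Schwarz gives $|E[g\sum_{j\in I}u_{t,j}]|\le C\delta_{t+1}$, which proves (13).

*Conclusion.* Expand $D_j$ and use (11) and (12). The left side of (13) becomes $Y_{t+1}+2K_{t+1}+2S_{t+1}$. With (10) and $\beta=(1+\rho)/2$, we obtain
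$$S_t+K_t\simeq_t\beta K_{t-1}.$$
For $t=1$ this holds with $K_0=0$, by (11). Summing over the block, we may replace $\sum_tS_t$ by
$$K=-(1-\beta)\sum_{t<\ell}K_t-K_\ell,$$
and hence also by $X=\eta\sum_tS_t+(1-\eta)K$.

All the variables $S_t$ and $K_t$, over all blocks, are mutually orthogonal. Computing on the backward tree gives $Eu_{t,j}^2\le\sum_{a\ge0}(2p\beta^2)^a+o(1)=1/(1-\beta)+o(1)$. Since $(1-\beta)/\rho=\eta/(1-\eta)$,
$$EX^2\le N\ell\,\big(\eta^2+\eta(1-\eta)+c_p/\ell+o(1)\big)=N\ell\,\big(\eta+c_p/\ell+o(1)\big),$$
where $c_p$ depends only on $p$. The sum of the $X$ over all blocks is independent of $A$. Therefore
$$E_\theta[FS]\le\|F\|\sqrt n\,\Big(\sqrt{\sigma_\ell(\eta+c_p/\ell)}+o(1)\Big).$$
Average over $\theta$, apply (5), and let $\ell\to\infty$. ∎

### C. Proof of Theorem 4

We prove (8). Here and in Appendix D we fix the protocol's coins, and all bounds are uniform in them.

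A *model* $\nu$ now means one of the $k$ models of a particular cell. Let $a_{i\nu}$ be the weight of observation $i$ in $\nu$. Let $\lambda_{\nu'\nu}$ be the weight in $\nu$ of an earlier model $\nu'$. Let $\gamma_\nu$ be the weight of $\nu$ in the output, set to zero off $R$. Over the models $\nu'$ of any one slot, $\sum\lambda_{\nu'\nu}\le1$ and $\sum\gamma_{\nu'}\le1_R$.

Put $s=\lfloor\frac14\log_2N\rfloor$. Group the observations by intervals $(t_0,t_0+s]$ of slots. Discard the groups with $t_0+s+\ell>T$, and every observation whose paths of length $s+\ell$ do not form a tree. By (7), this changes the left side of (8) by $o(\sqrt{nV})$.

Fix $\delta>0$ and a threshold $m$ to be chosen. For each group, and each model $\nu$ in the slots $(t_0+\ell,t_0+s+\ell]$, we define vectors indexed by the group:

- If $i$ has age less than $\ell$ at $\nu$, put $\tilde u_\nu(i)=0$.
- If it has age $\ell$, put $\tilde u_\nu(i)=a_{i\nu}$.
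- If it is older, put $\tilde u_\nu(i)=\sum\lambda_{\nu'\nu}u_{\nu'}(i)$, summed over the preceding slot.

Let $m_\nu=\|\tilde u_\nu\|_1^2/\|\tilde u_\nu\|_2^2$, with $0/0=0$. If $m_\nu\ge m$, set $d_\nu=\tilde u_\nu$ and $u_\nu=0$. Otherwise set $d_\nu=0$ and $u_\nu=\tilde u_\nu$. Telescoping gives
$$w_i=\sum_\nu\gamma_\nu d_\nu(i)+\sum_{\nu\text{ in slot }t_0+s+\ell}\gamma_\nu u_\nu(i).$$
All terms are nonnegative. So, over all groups, the squared 2-norms of the vectors $\gamma_\nu d_\nu$ and $\gamma_\nu u_\nu$ in this formula sum to at most $\|w\|_2^2$.

There are at most $nk/s$ terms of the second kind, each with $\|u_\nu\|_1\le\sqrt m\|u_\nu\|_2$. They contribute at most $C\sqrt{nkm/s}\,\|w\|_2$ to $\sum_iw_ir_i$.

Call $\nu$ *biased* if $|\sum_id_\nu(i)r_i|>\delta\|d_\nu\|_1$. Terms of the first kind with unbiased $\nu$ contribute at most $\delta1_R$. By Cauchy–Schwarz, those with biased $\nu$ contribute at most $C\|w\|_2(\sum_{\nu\text{ biased}}m_\nu)^{1/2}$.

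Condition on all matchings and on the bits of the cell of $\nu$ and its ancestors. This fixes $d_\nu$, and $\sum_id_\nu(i)r_i$ has mean zero by the centering property. Each $r_i$ depends on boundedly many bits, and each bit affects boundedly many $r_i$. So (1) bounds the conditional probability of bias by $2e^{-\delta^2m_\nu/C}$. For $m=C_\delta\log(k+1)$ with $C_\delta$ large enough,
$$E\sum_{\nu\text{ biased}}m_\nu\le2nk\sup_{x\ge m}xe^{-\delta^2x/C}\le\delta^2n.$$
Altogether,
$$E\sum_iw_ir_i\le\delta P(R)+C\big(\delta+\sqrt{km/s}+o(1)\big)\sqrt{nV}.$$
Since $km=o(s)$ and $\delta$ is arbitrary, (8) follows. ∎

### D. Proof of Theorem 5

An observation can now be kept separate for so long that no tree argument applies. We split the weights into small residues and show that almost no residue is correlated with $r$. The memory bound is used to predict the near future of every node from a short sample of the population.

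Set
$$D=kT\lceil\log N\rceil,\qquad\delta=D^{-1},\qquad Q=D^4,\qquad\Lambda=D^6,\qquad H=D^{36}.$$

**1) Tokens and residues.** For a model $\mu$ in a slot $t>\ell$, put
$$\xi_\mu=\sum_{i:\,t_i=t-\ell}a_{i\mu}r_i.$$
Then $|\xi_\mu|\le C$ and $\sum_iw_ir_i=\sum_\mu\gamma_\mu\xi_\mu$.

It suffices to bound this sum over the slots in one congruence class modulo $\ell+1$. From now on, cells and models belong to these slots unless stated otherwise. A *round* consists of the $\ell+1$ slots ending at one of them. Each model $\mu$ gives birth to a *token*, also called $\mu$, whose value $\xi_\mu$ is determined by the end of that round.

We give each model $\nu$ a *ledger* $g_\nu$, a vector indexed by tokens. Put $\tilde g_\nu=\sum\lambda_{\nu'\nu}g_{\nu'}$, summed over the models of the preceding round. Round each entry down to a multiple of $1/Q$, and let the *residue* $d_\nu$ be the part removed. Then add a unit entry for the token $\nu$ to obtain $g_\nu$. All these vectors have 1-norm at most $T$. Telescoping gives
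$$\gamma_\mu=\sum_\nu\gamma_\nu d_\nu(\mu)+\sum_{\nu\text{ in the last round}}\gamma_\nu g_\nu(\mu).\tag{14}$$

A cell *holds* the tokens born in it and those in the supports of its vectors $\tilde g_\nu$. These number at most $2^{\ell+1}kTQ+k\le D^5$. A *holding* is a pair consisting of a cell and a token that it holds.

If the token is not newborn, some ancestor cell in the preceding round holds it. The holding at the least such position is the *predecessor*. Every holding thus has at most $2^{\ell+1}$ successors.

The *description* of a cell consists of its position, its record and its vectors $\tilde g_\nu$. It is determined by boundedly many earlier positions, records and collections of $k$ ledgers, together with the local pattern of contacts and bits. So descriptions range over a fixed set of size $2^{O(L+D^6)}$.

**2) Prediction from samples.** Consider a holding $u$ at position $j$, and the graph formed by the matchings of the next round. The successors of $u$, their descriptions, and the values of the tokens born in their cells are determined by three things: the ball of radius $3(\ell+1)$ around $j$, the descriptions in it, and its new stay bits.

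Up to total variation $O(1/N)$, this ball is a fixed tree with edges labeled by slots, whose other vertices are independent uniform positions.

Let $\psi$ be a function of a description and a token, with $|\psi|\le\Lambda$. Fill the other vertices of the tree with a tuple $\mathbf s$ of descriptions. Let $P\psi(u,\mathbf s)$ be the expected sum of $\psi$ over the successors of $u$, averaged over the bits. Set it to zero if two positions coincide.

For each round, draw $H$ independent tuples of uniform positions and read their descriptions. Let $\hat P\psi(u)$ be the average of $P\psi(u,\cdot)$ over this *sample*. Set $\hat P=0$ in the last round.

In part 4 we use a second, independent sample, of descriptions extended by $O(D^6)$ bits. Together, the samples of all rounds take at most $2^K$ values, where
$$K=O\big(TH(L+D^6)\big)=O(ND^{-37}).$$

Let $\omega(u)$ be weights on the holdings of one round, with $|\omega|\le C$. Assume two conditions:

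- (a) When the samples are frozen to any constant value, $\psi$ is a fixed function and $\omega$ is determined by the end of this round.
- (b) The positions sampled in this round are independent of its descriptions and of the restriction of $\psi$ to the next round.

We claim that
$$E\Big|\sum_u\omega(u)\Big(\sum_{u'\text{ successor of }u}\psi(u')-\hat P\psi(u)\Big)\Big|\le CND^{-7}.\tag{15}$$

To prove this, compare both terms with the average of $P\psi(u,\cdot)$ over all tuples of positions. By (b), the sample average differs from it by at most $C\Lambda/\sqrt H$ in expected absolute value. There are at most $ND^5$ holdings, so this costs $CND^{-7}$.

Now freeze the samples. By (a), the weighted sum over successors has the weighted population average as its conditional mean, up to $O(D^5\Lambda)$. One flip or switch in the next round changes that sum by $O(D^5\Lambda)$. By (1) and a union bound, the largest deviation over all $2^K$ frozen values has expectation at most $CD^5\Lambda\sqrt{NK}\le CND^{-7}$. This covers the actual samples and proves (15).

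**3) Removing heavily copied tokens.** Using the first sample, define backward in time
$$\psi(u)=\min\{\Lambda,\ 1+\hat P\psi(u)\}.$$
A holding is *dead* if $\psi=\Lambda$ there or its predecessor is dead. Otherwise it is *live*. A *cut* is a dead holding without a dead predecessor.

Apply (15) with $\omega$ the indicator of being dead, use $\psi\le1+\hat P\psi$, and sum over rounds. The successors of dead holdings are exactly the dead holdings that are not cuts. Their terms cancel, leaving
$$\Lambda\,E[\#\text{cuts}]\le E[\#\text{dead holdings}]+CnD^{-7}\le CnD^5.$$
So the expected number of tokens with a dead holding is $O(n/D)$.

**4) Few residues are biased.** Let $B_\nu=\sum_\mu d_\nu(\mu)\xi_\mu$, summed over the tokens live in the cell of $\nu$. Call $\nu$ *biased* if $|B_\nu|>\delta$.

Color each cell red or blue by an independent fair coin, and give every token the color of its birth cell. Let $B^{\rm b}_\nu$ be the blue part of $B_\nu$. Let $B^{\rm r}_\nu$ be the red part, with token values rounded to multiples of $1/Q$. The rounding error is at most $T/Q$.

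Each birth cell contributes at most $Ck/Q$ to $B_\nu$ in absolute value, and these contributions total at most $CT$. Liveness does not depend on the colors. Since $\delta^2Q/(kT)\ge\log^2N$, inequality (1) shows that
$$|B^{\rm r}_\nu-B^{\rm b}_\nu|\le\delta/8\quad\text{for all }\nu,\tag{16}$$
except with probability smaller than any power of $N$.

Let $s_\nu$ be the sign of $B_\nu^{\rm r}$ if $|B_\nu^{\rm r}|\ge\delta/4$, and zero otherwise. Under (16), every product $s_\nu B^{\rm b}_\nu$ is nonnegative, and it is at least $\delta/8$ when $\nu$ is biased. We will show that
$$E\Big|\sum_\nu s_\nu B^{\rm b}_\nu\Big|\le CnD^{-7}.\tag{17}$$
It follows that the expected number of biased models is $O(nD^{-6})$.

Fix the colors. Extend each description by the liveness of its holdings and the rounded values of its red tokens, both passed on from predecessors. Once the first sample is frozen, extended descriptions evolve locally as in part 2. They determine $s_\nu$ and do not depend on the second sample. Let $\hat P^+$ denote averaging over that sample.

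For a holding $u$ of token $\mu$, put $\phi(u)=\sum s_\nu d_\nu(\mu)$, summed over the models of its cell. Then $|\phi|\le k/Q\le1$. The sum in (17) equals $\sum\xi_\mu\phi(u)$ over the live blue holdings.

Define $\psi^+$ backward in time. On dead or red holdings it is zero. On the others it is $\phi+\hat P^+\psi^+$, clipped to $[-\psi,\psi]$. On a live holding,
$$\psi=1+\hat P\psi\qquad\text{and}\qquad|\phi+\hat P^+\psi^+|\le1+\hat P^+\psi.$$
So clipping changes the value by at most $|\hat P^+\psi-\hat P\psi|$. By the sampling estimate of part 2, these changes total $O(nD^{-7})$ in expectation.

Apply (15) to $\psi^+$ and $\hat P^+$, with $\omega=\xi_\mu$ on live blue holdings and $\omega=0$ elsewhere. Summing over rounds, the values of $\psi^+$ cancel except at births. Hence
$$E\Big|\sum_\nu s_\nu B^{\rm b}_\nu-\sum_{\mu\text{ blue}}\xi_\mu\,\psi^+(u_\mu)\Big|\le CnD^{-7},\tag{18}$$
where $u_\mu$ is the holding at the birth of $\mu$.

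Freeze the samples again and consider a blue cell. Condition on all slots before its round, on the matchings of its round, and on the bits of the cell and its ancestors in every slot of the round. No red token is born in this cell, so its extended description is now determined. So are the weights $a_{i\mu}$. By the centering property, $\xi_\mu\psi^+(u_\mu)$ has conditional mean zero.

Thus the birth terms of each round have a centered sum, given the earlier slots. One flip or switch changes that sum by $O(k\Lambda)$. By (1) and the union bound over frozen samples, its expected absolute value is $O(k\Lambda\sqrt{NK})=O(ND^{-7})$. With (18), this proves (17).

**5) Conclusion.** Call a token *bad* in any of three cases:

- It has a dead holding.
- It lies in the support of $d_\nu$ for a biased $\nu$.
- It lies in a ledger $g_\nu$ of the last round with $\gamma_\nu>0$.

At most $2^\ell k$ models of the last round have $\gamma_\nu>0$. By parts 3 and 4, the expected number of bad tokens is therefore
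$$O\big(n/D+D^5\cdot nD^{-6}+D^5\big)=o(n).$$

Apply (14) to the other tokens. A biased residue contains none of them. In an unbiased residue, their contribution has absolute value at most $\delta+\sum_{\mu\text{ bad}}d_\nu(\mu)|\xi_\mu|$. Since $\sum_\nu\gamma_\nu\le T1_R$,
$$\sum_\mu\gamma_\mu\xi_\mu\le\delta T1_R+2\sum_{\mu\text{ bad}}\gamma_\mu|\xi_\mu|\le\delta T1_R+C\sum_{i\in\mathcal B}w_i.$$
Here $\mathcal B$ is the set of observations joined by a path of length $\ell$ to the birth cell of a bad token. We have $E|\mathcal B|=o(n)$ and $\delta T\to0$. So (7) gives (8), and Lemma 5 completes the proof. ∎
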